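# On Common Multipliers for Pontryagin Type and Hamiltonian Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimizer for a Lipschitz, convex valued differential inclusion satisfies the Hamiltonian inclusion. It also satisfies the Pontryagin type conditions attached to any Carathéodory selection that generates it. We ask whether one costate can serve for both. For general closed endpoint sets it cannot, even with semialgebraic data and Clarke's normal cone. It can if the endpoint set carries a continuous field of approximate normals, as do convex sets, epi-Lipschitz sets and sets given by qualified smooth constraints. One costate then satisfies the Euler–Lagrange and partially convexified Hamiltonian inclusions for every member of a given nested family of subinclusions. State constraints, measurable time dependence and free endtimes (at which the state constraint is inactive) are allowed. The joint condition can exclude an arc that satisfies the conditions for each subinclusion separately.

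## 1. INTRODUCTION

We study the free time problem of Rowland and Vinter [15]:

$$
\begin{aligned}
&\text{Minimize } g(a,x(a),b,x(b))\ \text{ over } x\in AC([a,b];\mathbb R^n)\text{ such that}\\
&\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (a,x(a),b,x(b))\in S,\\
&\qquad h(t,x(t))\le 0\ \text{ for all } t\in[a,b]\cap J .
\end{aligned}\tag{P}
$$

Fix an admissible arc $z$ on $I=[\alpha,\beta]$, $\alpha<\beta$, and put $\bar e=(\alpha,z(\alpha),\beta,z(\beta))$. Arcs are extended by constants. We call $z$ a *local minimizer* if, for some $w>0$, it is optimal among admissible arcs for which $|a-\alpha|$, $|b-\beta|$ and $\|x-z\|_\infty$ are less than $w$. The hypotheses are those of [15], imposed on the tube
$$\Omega=\{(t,x):\alpha-w<t<\beta+w,\ |x-z(t)|<w\}.$$

**(H1)** $F$ has nonempty compact convex values and is measurable in $t$.

**(H2)** There is an integrable $k$, essentially bounded near $\alpha$ and $\beta$, such that $F(t,\cdot)$ is bounded by $k(t)$ and Lipschitz of rank $k(t)$.

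**(H3)** $h$ is continuous and Lipschitz of rank $K_h$ in $x$, and $J$ is closed.

**(H4)** $g$ is Lipschitz of rank $K_g$ near $\bar e$, and $S$ is closed.

**(H5)** For each $t\in\{\alpha,\beta\}$, either $h(t,z(t))<0$ or $S$ fixes that endtime.

To describe earlier work, suppose that the endtimes are fixed and there is no state constraint. A local minimizer then has a nonzero pair $(\lambda,p)$, $\lambda\ge0$, satisfying the transversality condition (with time components omitted)
$$(p(\alpha),-p(\beta))\in\lambda\partial g(\bar e)+N_S(\bar e)\tag{1.1}$$
and Clarke's Hamiltonian inclusion [5]
$$(-\dot p(t),\dot z(t))\in\partial H(t,z(t),p(t))\quad\text{a.e.},\tag{1.2}$$
where $H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle$.

Now let $\phi$ be a *Carathéodory selection*, by which we mean a single valued selection of $F$ that satisfies (H1), (H2) and $\dot z=\phi(t,z)$. The *Pontryagin type conditions* of Kaskosz and Lojasiewicz [10] provide a nonzero pair satisfying (1.1) and
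$$-\dot p(t)\in\partial_x\langle p(t),\phi(t,\cdot)\rangle(z(t)),\qquad \langle p(t),\dot z(t)\rangle=H(t,z(t),p(t))\quad\text{a.e.}\tag{1.3}$$
Loewen and Vinter [12] derived (1.3) by applying (1.2) to
$$F_\varepsilon=\phi+\varepsilon(F-\phi)$$
and letting $\varepsilon\downarrow0$. State constraints were treated in [7], and the method of [12] was carried over to (P) in [15], by means of [6].

That method produces a costate for each $\varepsilon\in[0,1]$, with (1.3) at one end and (1.2) at the other. *Can the costate be chosen independently of $\varepsilon$?*

For conditions that involve $F$ alone, such questions are settled. Loewen and Rockafellar [11] obtained one arc satisfying both (1.2) and Clarke's Euler–Lagrange inclusion. The sharper, partially convexified forms of these two inclusions were later related by dualization [14, 9, 2]; see [17, 3] for the present theory. These results do not involve a selection, and we know of no earlier result on a common costate for (1.2) and (1.3) when $\phi$ is nonsmooth.

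We show that under (H1)–(H5) the answer is no. It becomes yes under a condition on $S$ alone, which the usual endpoint constraints satisfy. The resulting necessary condition is strictly stronger than the existing Euler–Lagrange, Hamiltonian and Pontryagin type conditions, even when these are applied to every subinclusion and every selection in turn.

Since the positive result is false for general closed $S$, we do not derive it from the Hamiltonian inclusion for an auxiliary problem. We construct one minorant of a regularized Hamiltonian, whose limiting gradients lie in all the adjoint sets at once. We then solve a two-point boundary value problem by Schauder's theorem. Quadratic regularization is familiar from dualization arguments such as [2]. Using normalized constraint violations as multipliers goes back to McShane [13], and for fixed point proofs of multiplier rules see Halkin [8].

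The endpoint set in the counterexample is built from a circle with a moving gap, a classical obstruction to continuous selection [1]. Here we follow an idea of Bressan [4], who showed that transversal Clarke and Boltyanskii cones need not force sets to meet nontrivially. Sussmann [16] deduced that certain maximum principles for non-Lipschitz systems fail with Clarke's normal cone. In our example the dynamics are Lipschitz, and each of the two necessary conditions holds by itself.

Throughout, $B$ is the closed unit ball and $P_\rho$ is the projection onto $\rho B$, in any Euclidean space. Clarke's generalized gradient and normal cone are written $\partial$ and $N_S$, and the limiting ones $\partial_L$ and $N^L_S$. Hamiltonians are differentiated in $(x,p)$. For a scalar function $f$, essentially bounded near $\tau$, $\operatorname{co\,ess}_{t\to\tau}f(t)$ is the closed interval between its essential lower and upper limits at $\tau$. Finally,
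$$\partial_x^+h(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

## 2. COMMON MULTIPLIERS

A *subinclusion* is a multifunction $G\subset F$ on $\Omega$ that satisfies (H1), (H2) (with its own $k$) and $\dot z\in G(t,z)$ a.e. on $I$. Its Hamiltonian is $H_G$. A family of subinclusions is *nested* if it is totally ordered by inclusion. The family $\{F_\varepsilon:0\le\varepsilon\le1\}$ is nested.

**DEFINITION 2.1.** Let $\mathcal G$ be a family of subinclusions and $N\subset\mathbb R^{2n+2}$ a closed cone. A *multiplier set for* $(\mathcal G,N)$ consists of numbers $\lambda\ge0$, $h_0$, $h_1$, an arc $p$, a nonnegative measure $\mu$ on $I$ and a bounded Borel function $\gamma$, with $\lambda+\|p\|_\infty+\mu(I)=1$, having the following properties. Put
$$q(t)=p(t)+\int_{[\alpha,t)}\gamma\,d\mu,\qquad q_\beta=p(\beta)+\int_I\gamma\,d\mu .$$
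For each $G\in\mathcal G$, almost everywhere on $I$,
$$-\dot p(t)\in\operatorname{co}\{\xi:(\xi,\dot z(t))\in\partial_LH_G(t,z(t),q(t))\},\tag{2.1}$$
$$-\dot p(t)\in\operatorname{co}\{\xi:(-\xi,q(t))\in N^L_{\operatorname{Gr}G(t,\cdot)}(z(t),\dot z(t))\}.\tag{2.2}$$
Moreover,
$$\langle q(t),\dot z(t)\rangle=H(t,z(t),q(t))\quad\text{a.e.},\tag{2.3}$$
$$h_0\in\operatorname*{co\,ess}_{t\to\alpha}H(t,z(\alpha),p(\alpha)),\qquad h_1\in\operatorname*{co\,ess}_{t\to\beta}H(t,z(\beta),q_\beta),\tag{2.4}$$
$$(-h_0,p(\alpha),h_1,-q_\beta)\in\lambda\partial g(\bar e)+N,\tag{2.5}$$
$$\gamma(t)\in\partial_x^+h(t,z(t))\ \ \mu\text{-a.e.},\qquad \operatorname{Supp}\mu\subset\{t\in I\cap J:\partial_x^+h(t,z(t))\ne\emptyset\}.\tag{2.6}$$

For $G=F$, (2.1) implies the Hamiltonian inclusion. For $G=\{\phi\}$ it reads $-\dot p\in\partial_x\langle q,\phi(t,\cdot)\rangle(z)$.

**DEFINITION 2.2.** Let $N$ be a closed cone, not necessarily convex. An *$N$-normal field* for $S$ at $\bar e$ is a continuous vector field $\nu$ near $\bar e$ such that $\nu(e)\neq0$ for $e\notin S$ and
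$$d_N(\nu(e))\le\omega(|e-\bar e|)\,|\nu(e)|,\qquad \langle\nu(e),e-\bar e\rangle\ge-\omega(|e-\bar e|)\,|\nu(e)|\,|e-\bar e|,$$
for some function $\omega$ with $\omega(0)=\omega(0+)=0$.

**THEOREM 2.3.** *Let $z$ be a local minimizer for* (P) *under* (H1)–(H5), *and suppose that $S$ has an $N$-normal field at $\bar e$. Then for every nested family $\mathcal G$ of subinclusions there is a multiplier set for $(\mathcal G,N)$.*

*In particular, given a Carathéodory selection $\phi$, one multiplier set satisfies the Pontryagin type conditions for $\phi$ together with the Hamiltonian and Euler–Lagrange inclusions for $F$ and for every $F_\varepsilon$.*

Normal fields exist in the following cases.

(i) If $S$ is convex, take $\nu(e)=e-\operatorname{proj}_Se$ and $N=N_S(\bar e)$.

(ii) For the complementarity set $\{s\in\mathbb R^2_+:s_1s_2=0\}$ at the origin, $N$ can be the limiting normal cone. Take $\nu=(\min\{s_1,s_2\},0)$ on $\mathbb R^2_+$ and $\nu=(\min\{s_1,0\},\min\{s_2,0\})$ elsewhere.

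(iii) If $S$ is epi-Lipschitz at $\bar e$, that is, $N_S(\bar e)$ is pointed, one can take $N=N_S(\bar e)$. The construction in Lemma 3.2, applied to $d_S$, gives a field $\Gamma$ off $S$. Its cluster points at $\bar e$ lie in the convex hull of the unit vectors of $N_S(\bar e)$, a compact set not containing $0$. Put $\nu=d_S\Gamma$.

(iv) A product of normal fields is a normal field for the product set and the product cone.

(v) Let $S=\Psi^{-1}(Q)$, with $\Psi$ of class $C^1$ and $A=D\Psi(\bar e)$. Suppose that $Q$ has an $M$-normal field $\nu_Q$ at $\Psi(\bar e)$ and that $M\cap\ker A^T=\{0\}$. Then $|A^Tm|\ge c|m|$ on $M$ for some $c>0$, and so $A^T\nu_Q(\Psi(e))$ is an $A^TM$-normal field.

There is also a consequence for arbitrary closed $S$. Suppose $z$ remains a local minimizer when the constraint $e\in S$ is replaced by a penalty $Kd_S(e)$, fixed endtimes being kept fixed. Applying (i) to the penalized problem gives the conclusion with $N=N_S(\bar e)$.

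The next theorem shows that the hypothesis on $S$ cannot be dropped, that the joint condition is stronger than the separate ones, and that $\partial g$ cannot be replaced by $\partial_Lg$.

**THEOREM 2.4.** *There are problems of each of the following kinds. In each, $n=7$, the endtimes are fixed, there is no state constraint, and the data are semialgebraic and satisfy* (H1)–(H5). *The multifunction $F$ and the Carathéodory selection $\phi$ are autonomous.*

(a) *The cost is linear, $N_S(\bar e)=N_S^L(\bar e)$, and $z$ is a minimizer, but no nonzero $(\lambda,p)$ with $\lambda\geq0$ satisfies* (1.1), (1.2) *and* (1.3) *together.*

(b) *The cost is linear and $S$ is a convex polyhedron. The arc $z$ has a multiplier set for $(\{G\},N_S(\bar e))$ for every subinclusion $G$. It has none for the nested pair $\{\phi\}\subset F$, so Theorem 2.3 shows that it is not a local minimizer.*

(c) *The cost is Lipschitz, $S$ is a convex polyhedron, and $z$ is a minimizer, but no nonzero $(\lambda,p)$ with $\lambda\ge0$ satisfies* (1.1)–(1.3) *with $\partial_Lg$ in place of $\partial g$.*

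Nestedness is needed as well. Minimize $-x_2(1)$ subject to $\dot x_1=0$, $|\dot x_2|\le|x_1|$, $x(0)=0$. The two selections $(0,\pm x_1)$ require $\dot p_1=\mp\lambda$, with $\lambda>0$.

*Remark.* As printed, condition (2.1) of [15] has $\partial_xH$ on the right. The introduction and proof of that paper concern the selection form used here, and the literal form cannot be added to our list. To see this, take $F(x)=\operatorname{co}\{(0,0,-|x_1|),(0,1,0)\}$ on $[0,1]$, with $x_2(0)=x_3(0)=0$. The cost $-x_3(1)-\frac12x_1(1)$ equals $(1-x_2(1))|x_1|-\frac12x_1$, so $z=0$ is a local minimizer. Necessarily $p_2=0$ and $p_3=\lambda>0$, so $H(\cdot,p)\equiv0$. Yet $p_1(0)=0$ and $p_1(1)=\lambda/2$.

## 3. PROOF OF THEOREM 2.3

We first treat a finite family $G_1\subset\dots\subset G_m=F$; adjoining $F$ does not affect nestedness.

For $e\ne\bar e$, add $\langle\nu(e),e-\bar e\rangle^-(e-\bar e)/|e-\bar e|^2$ to $\nu(e)$. The change is $o(|\nu(e)|)$, so we still have an $N$-normal field, and now
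$$\langle\nu(e),e-\bar e\rangle\ge0.\tag{3.1}$$
Decrease $w$ if necessary. Define $G_j$ and $h$ for all $x$ by evaluating them at $z(t)+P_{w/2}(x-z(t))$. Define $g$ and $\nu$ for all $e$ by evaluating them at $\bar e+P_{w/2}(e-\bar e)$. Lipschitz ranks and (3.1) are preserved.

Choose one function $k\ge1$ that serves in (H2) for all the $G_j$, with $F\subset\frac12kB$. For almost every $t\in I$, the multifunctions
$$\hat G_j(t,y)=\big(G_j(t,z(t)+y)-\dot z(t)\big)/k(t)$$
have values in $B$, are Lipschitz of rank one in $y$, and satisfy $0\in\hat G_j(t,0)$. Put
$$W_j(t,y,q)=\max_{v\in\hat G_j(t,y)}\big\{\langle q,v\rangle-\tfrac12|v|^2\big\}.$$
The maximizer $v_j(t,y,q)$ is the point of $\hat G_j(t,y)$ nearest to $q$. It is measurable in $t$ and continuous in $(y,q)$. Each $W_j$ is Lipschitz of rank $1+|q|$ in $y$ and of rank one in $q$. Also $W_1\le\dots\le W_m$ and $W_1(t,0,q)\ge0$.

For a function $V(t,y,q)$ that is Lipschitz of rank $1+|q|$ in $y$, write
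$$DV(t,q)=\operatorname{co}\{\lim\nabla_yV(t,y_i,q_i):(y_i,q_i)\to(0,q)\},$$
the limits being taken over points of differentiability in $y$. This set is compact and convex. By Carathéodory's theorem it also contains all limits of elements of $\partial_yV(t,y_i,q_i)$ with $(y_i,q_i)\to(0,q)$.

**LEMMA 3.1.** *There is a function $U(t,y,q)$, measurable in $t$, continuous in $(y,q)$ and Lipschitz of rank $1+|q|$ in $y$, with the following properties for almost every $t\in I$.*

(i) *$U\le W_m$ and $U(t,0,q)\ge0$.*

(ii) *If $\langle q,\dot z(t)\rangle=H(t,z(t),q)$, then $k(t)DU(t,q)$ is contained in the right sides of* (2.1) *and* (2.2), *evaluated at $q$, for each of $G_1,\dots,G_m$.*

*Proof.* We suppress $t$. Define $U_1=W_1$,
$$U_{j+1}(y,q)=\min_{u\in\mathbb R^n}\big\{W_{j+1}(y+u,q)-U_j(u,q)+|u|^2\big\},\tag{3.2}$$
and $U=U_m$. By induction the minimum is attained, and $U_j$ is Lipschitz of rank $1+|q|$ in $y$ and of rank $j$ in $q$. It is measurable in $t$, since the infimum may be taken over rational $u$.

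Suppose that $U_j\le W_j$ and $U_j(0,q)\ge0$. Taking $u=0$ gives $U_{j+1}\le W_{j+1}$, and the inequality $U_j\le W_{j+1}$ gives $U_{j+1}(0,q)\ge0$. This proves (i).

Let $q$ be as in (ii), so that $W_j(0,q)=0$ and $v_j(0,q)=0$ for all $j$. If $u$ is a minimizer in (3.2) at $(y,q')$, then
$$|u|^2-(1+|q'|)|y|\le U_{j+1}(y,q')\le W_{j+1}(y,q').$$
Hence $u\to0$ as $(y,q')\to(0,q)$. Each of the functions
$$y'\mapsto W_{j+1}(y'+u,q')-U_j(u,q')+|u|^2,$$
$$y'\mapsto W_{j+1}(y+u,q')-U_j(y+u-y',q')+|y+u-y'|^2$$
majorizes $U_{j+1}(\cdot,q')$ and agrees with it at $y$. At a point of differentiability, therefore,
$$\nabla_yU_{j+1}(y,q')\in\partial_yW_{j+1}(y+u,q')\cap\big(\partial_yU_j(u,q')-2u\big).$$
Thus $DU_{j+1}(q)\subset DW_{j+1}(q)\cap DU_j(q)$, and so $DU(q)\subset\bigcap_jDW_j(q)$.

It remains to examine $DW_j(q)$. Suppose that $\xi=\nabla_yW_j(y,q')$ exists, and let $v=v_j(y,q')$. The function
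$$(y',v')\mapsto\langle q',v'\rangle-\tfrac12|v'|^2-W_j(y',q')$$
attains its maximum over $\operatorname{Gr}\hat G_j$ at $(y,v)$. So $(-\xi,q'-v)$ is a Fréchet normal to the graph there. Next,
$$H_{\hat G_j}(y',p')\ge W_j(y',q')-\tfrac12|q'-p'|^2\qquad\text{for all }(y',p').$$
Equality holds at $(y,q'-v)$, because $q'-v$ is normal to the convex set $\hat G_j(y)$ at $v$. So $(\xi,v)$ is a Fréchet subgradient of $H_{\hat G_j}$ at that point. As $(y,q')\to(0,q)$ we have $v\to0$. Taking limits and convex hulls, and undoing the scaling by $k$, gives (ii). ∎

**LEMMA 3.2.** *On $O=\{(t,y):t\in I\cap J,\ h(t,z(t)+y)>0\}$ there is a continuous field $\Gamma$ with $|\Gamma|\le K_h$ and $\langle\Gamma(t,y),y\rangle>0$, all of whose cluster points at any $(t,0)$ lie in $\partial_x^+h(t,z(t))$.*

*Proof.* Let $(t,y)\in O$, and let $s_0$ be the last $s\in[0,1)$ with $h(t,z(t)+sy)\le0$. Lebourg's mean value theorem [5] on $[s_0,1]$ gives $s\in(s_0,1)$ and $\gamma\in\partial_xh(t,z(t)+sy)$ with $\langle\gamma,y\rangle>0$. Note that $h(t,z(t)+sy)>0$.

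The inequality $\langle\gamma,y'\rangle>0$ holds for $(t',y')$ in a neighborhood of $(t,y)$, which we take of radius at most $|y|/2$. Combine these vectors by a locally finite partition of unity on $O$. Only centers with $|y|\le2|y'|$ and $|t-t'|\le|y'|$ contribute at $(t',y')$. The assertion on cluster points now follows from Carathéodory's theorem. ∎

### *An Auxiliary Boundary Value Problem*

Let $\sigma$ be a finite nonnegative measure with support $I\cap J$. For $\rho>0$ put $I'=[\alpha-\rho,\beta+\rho]$. Let $\mathcal X$ be the set of triples $(a,b,x)$ in which $|a-\alpha|,|b-\beta|\le\rho$ and $x$ is an $F$-trajectory on $I'$ with $|x-z|\le\rho$ on $I$. By (H1) and (H2), $\mathcal X$ is compact in the uniform topology.

Fix $\rho<(\beta-\alpha)/4$ so small that the following hold:

- $k\le k_0$ a.e. within $2\rho$ of the endtimes, for some constant $k_0$;
- members of $\mathcal X$ meet only unmodified data, and their restrictions to $[a,b]$ lie in the neighborhood in which $z$ is optimal;
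- along members of $\mathcal X$, $h<0$ within $\rho$ of each free endtime.

Let $0<\delta<\rho$. With $e=(a,x(a),b,x(b))$, put
$$\Phi(a,b,x)=(g(e)-g(\bar e)+\delta)^++|\nu(e)|+\int h^+(t,x(t))\,d\sigma .$$
A zero of $\Phi$ in $\mathcal X$ would give an admissible arc contradicting the optimality of $z$. Hence $\Phi\ge c_\delta$ on $\mathcal X$ for some $c_\delta>0$.

Let $U^\delta$ and $g^\delta$ be mollifications of $U$ (in $y$) and of $g$, with kernels supported in $\delta B$. Define
$$\xi(t,y,q)=\int_0^1\nabla_yU^\delta(t,sy,q)\,ds,\qquad \chi(e)=\int_0^1\nabla g^\delta(\bar e+s(e-\bar e))\,ds .$$
Then $\xi$ is measurable in $t$ and continuous in $(y,q)$, with $|\xi|\le1+|q|$, and $\chi$ is continuous with $|\chi|\le K_g$. Write $v=v_m$. Since $\langle\xi,y\rangle=U^\delta(t,y,q)-U^\delta(t,0,q)$, Lemma 3.1(i) gives
$$\langle q,v(t,y,q)\rangle-\langle\xi(t,y,q),y\rangle\ge\tfrac12|v(t,y,q)|^2-2\delta(1+|q|).\tag{3.3}$$
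Similarly,
$$\langle\chi(e),e-\bar e\rangle\ge g(e)-g(\bar e)-2K_g\delta.\tag{3.4}$$
For $t\in I'\setminus I$, let $f(t,x,q)$ be the point of $F(t,x)$ nearest to $q/\delta$. It maximizes $\langle q,\cdot\rangle-\frac\delta2|\cdot|^2$ over $F(t,x)$, so
$$\langle q,f(t,x,q)\rangle\ge H(t,x,q)-k_0^2\delta.\tag{3.5}$$

Consider any $(a,b,x,p)$ with $|a-\alpha|,|b-\beta|\le\rho$, $x\in C(I';\mathbb R^n)$ and $p\in C(I;\mathbb R^n)$. Put $y=x-z$, $M=\max\{c_\delta,\Phi(a,b,x)\}$ and
$$\lambda=\frac{(g(e)-g(\bar e)+\delta)^+}{M},\qquad\eta=\frac{\nu(e)}M,\qquad d\mu=\frac{h^+(t,x(t))}{M}\,d\sigma .$$
Thus $\lambda+|\eta|+\mu(I)\le1$, with equality when $(a,b,x)\in\mathcal X$. Let $\gamma(t)=\Gamma(t,y(t))$ where this is defined, and $\gamma(t)=0$ elsewhere. Define $q$ and $q_\beta$ as in Definition 2.1. Let

- $h_0$ be the mean of $H(t,x(t),p(\alpha))$ over $[\min\{a,\alpha\},\max\{a,\alpha\}+\delta]$,
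- $h_1$ be the mean of $H(t,x(t),q_\beta)$ over $[\min\{b,\beta\}-\delta,\max\{b,\beta\}]$.

Finally, put
$$\pi=(-h_0,p(\alpha),h_1,-q_\beta),\qquad d=(d_1,d_2,d_3,d_4)=\pi-\lambda\chi(e)-\eta .$$

We claim that $(a,b,x,p)$ can be chosen so that
$$\dot x=\dot z+k\,v(t,y,q),\qquad-\dot p=k\,\xi(t,y,q)\qquad\text{on }I,\tag{3.6}$$
$$\dot x=f(t,x,p(\alpha))\ \text{ for }t<\alpha,\qquad\dot x=f(t,x,q_\beta)\ \text{ for }t>\beta,\tag{3.7}$$
$$(a-\alpha,\ x(a)-z(\alpha),\ b-\beta)=P_\rho(d_1,d_2,d_3),\qquad d_4=0.\tag{3.8}$$

To see this, define a map $(a,b,x,p)\mapsto(a',b',x',p')$, evaluating all right sides at $(a,b,x,p)$. The first equation in (3.8) specifies $a'$, $x'(a')$ and $b'$. Equations (3.6) and (3.7) specify $\dot x'$ and $\dot p'$. Lastly, set
$$p'(\beta)=-\lambda\chi_4(e)-\eta_4-\int_I\gamma\,d\mu .$$
The function $h^+\Gamma$, extended by zero, is continuous on $(I\cap J)\times\mathbb R^n$, and $M\ge c_\delta$. The map is therefore continuous, by dominated convergence.

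We have $|\dot x'|\le k$ and $|p'(t)|\le A+\int_t^\beta k|p|\,ds$, with $A$ independent of $\delta$. So the map preserves the closed convex set on which
$$|p(t)|\le A\exp\int_t^\beta k\,ds.$$
The image of this set is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point, which proves the claim. At the fixed point, $x$ is an $F$-trajectory, and $p$, $q$, $q_\beta$ are bounded independently of $\delta$.

### *The Basic Estimate*

Below, $C$ denotes constants independent of $\delta$. Integration by parts, (3.3) and Lemma 3.2 give
$$
\begin{aligned}
\langle q_\beta,y(\beta)\rangle-\langle p(\alpha),y(\alpha)\rangle
&=\int_Ik\big(\langle q,v\rangle-\langle\xi,y\rangle\big)dt+\int_I\langle\gamma,y\rangle\,d\mu\\
&\ge\tfrac12\int_Ik|v|^2dt-C\delta .
\end{aligned}
$$
Next,
$$\langle q_\beta,x(b)-x(\beta)\rangle\ge\int_\beta^bH(t,x(t),q_\beta)\,dt-C\delta\ge h_1(b-\beta)-C\delta .$$
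The first inequality follows from (3.5) if $b\ge\beta$, and from $\dot x\in F(t,x)$ if $b<\beta$. In the same way,
$$\langle p(\alpha),x(\alpha)-x(a)\rangle\ge h_0(\alpha-a)-C\delta .$$
The sum of these three estimates is
$$-\langle\pi,e-\bar e\rangle\ge\tfrac12\int_Ik|v|^2dt-C\delta .$$

Now $\lambda>0$ only if $g(e)-g(\bar e)>-\delta$. Hence (3.1) and (3.4) give $\langle\lambda\chi(e)+\eta,e-\bar e\rangle\ge-C\delta$. By (3.8), $\langle d,e-\bar e\rangle=|d|\min\{|d|,\rho\}$. We conclude that
$$|d|\min\{|d|,\rho\}+\tfrac12\int_Ik|v|^2dt\le C\delta.\tag{3.9}$$

### *Convergence*

Take $\delta_i\downarrow0$ and index the solutions by $i$. By (3.9), $|d|\to0$ and $\int_I|\dot y_i|\,dt\to0$. With (3.8) and the bound $k_0$, this shows that $y_i\to0$ uniformly on $I$ and that $e_i\to\bar e$. In particular $(a_i,b_i,x_i)\in\mathcal X$ for large $i$, so
$$\lambda_i+|\eta_i|+\mu_i(I)=1.\tag{3.10}$$

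Pass to a subsequence along which:

- $\lambda_i$, $\eta_i$, $\pi_i$ and $\chi_i(e_i)$ converge;
- $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$;
- $v(t,y_i(t),q_i(t))\to0$ a.e.;
- $\mu_i\to\mu$ and $\gamma_i\,d\mu_i\to\gamma\,d\mu$ weak star.

The last limit has this form, with $|\gamma|\le K_h$, because $|\gamma_i|\le K_h$. Then $q_i(t)\to q(t)$ except at atoms of $\mu$, and $q_{\beta,i}\to q_\beta$.

By continuity $v(t,0,q(t))=0$ a.e., which is (2.3). The vector $-\dot p_i(t)/k(t)$ is an average of gradients $\nabla_yU(t,y',q_i(t))$ with $|y'|\le|y_i(t)|+\delta_i$. Its distance from the compact convex set $DU(t,q(t))$ therefore tends to zero a.e. Mazur's lemma gives $-\dot p(t)\in k(t)DU(t,q(t))$ a.e. Lemma 3.1(ii) now yields (2.1) and (2.2) for every $G_j$.

The intervals defining $h_{1,i}$ shrink to $\beta$. On them, $H(t,x_i(t),q_{\beta,i})-H(t,z(\beta),q_\beta)$ tends to zero in essential supremum norm. The same reasoning applies at $\alpha$, and (2.4) follows. The limit of $\chi_i(e_i)$ lies in $\partial g(\bar e)$, and the limit $\eta$ lies in $N$ by Definition 2.2. Since $|d|\to0$, we obtain (2.5).

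Let $t\in\operatorname{Supp}\mu$ and $E=\partial_x^+h(t,z(t))$. Then $(t,0)$ is a limit of points of $O$, so $t\in J$ and $E\ne\emptyset$. Given $\varepsilon>0$, Lemma 3.2 provides a neighborhood of $t$ on which $\gamma_i\in E+\varepsilon B$ holds $\mu_i$-a.e., for all large $i$. By convexity, $\gamma\in E+\varepsilon B$ holds $\mu$-a.e. on that neighborhood. Hence $\gamma(t)\in E$ whenever $t$ is a $\mu$-Lebesgue point of $\gamma$. This proves (2.6).

If $\lambda$, $p$ and $\mu$ all vanished, then $\pi=0$ and so $\eta=0$, contrary to (3.10). We may therefore normalize, and the theorem is proved for finite families.

For a general nested family, regard multiplier sets as tuples $(\lambda,h_0,h_1,p,\mu,\gamma\,d\mu)$, with the uniform topology for $p$ and the weak star topology for the measures. Condition (2.1) for $F$ gives $|\dot p|\le k|q|$, so the multiplier sets for $(\{F\},N)$ lie in a compact metrizable set.

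For each $G$, the right sides of (2.1) and (2.2) are convex, locally bounded, and have closed graph in $q$. The map $t\mapsto\partial^+_xh(t,z(t))$ is bounded and has closed graph, and the intervals in (2.4) depend continuously on the costate. The limiting arguments just given thus show that the multiplier sets for $(\{G,F\},N)$ form a closed subset. These subsets have the finite intersection property, so they have a common element. ∎

## 4. PROOF OF THEOREM 2.4

Write $P$ for the projection of $\mathbb R^2$ onto the unit disc. For $X\in\mathbb R^2$ let
$$\kappa(X)=\min\{1,(2|X|-1)^+\},\qquad\Lambda(X)=\{\omega\in\mathbb R^2:|\omega|=1,\ |\omega-P(2X)|\ge\kappa(X)\}.$$
For $|X|\le\frac12$ this is the whole unit circle. Otherwise an open arc is removed, with center $X/|X|$ and half-angle $2\arcsin(\kappa/2)$. The center and half-angle have Lipschitz ranks at most $2$ and $4/\sqrt3$, so $\Lambda$ is Lipschitz of rank $5$. Also $\Lambda(X)=\Lambda(PX)$.

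The property we need is
$$X-PX\notin\tau\Lambda(X)\qquad\text{for all }X\in\mathbb R^2,\ \tau>0.\tag{4.1}$$
Indeed, $X-PX=\tau\omega$ with $|\omega|=1$ forces $|X|>1$ and $\omega=X/|X|$, and this point has been removed.

### *Part* (a)

The state is $x=(r,s,m,u,y)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$. For $r>0$ put
$$\Sigma(r,u)=r^3\Lambda(u/r^2),\qquad\Theta(r,s,u)=\min\{s^+/r,2\}\;r^2P(u/r^2).$$
For $r\le0$ put $\Sigma=\{0\}$ and $\Theta=0$.

For $r>0$ the local Lipschitz ranks of $\Sigma$ are at most $5r$ in $u$ and $13r^2$ in $r$; the second bound uses $\Lambda=\Lambda\circ P$. Consequently
$$\Sigma\text{ is Lipschitz of rank }O(\varepsilon)\text{ on }\{|r|\le\varepsilon\}\text{ as }\varepsilon\downarrow0.\tag{4.2}$$
The first factor of $\Theta$ is bounded by $2$ and has gradient of norm at most $\sqrt5/r$. The second is the projection of $u$ onto the disc of radius $r^2$. So $\Theta$ is locally Lipschitz, and $|\Theta|\le r^+s^+$.

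The problem is to minimize $-r(1)$ over arcs on $[0,1]$ satisfying
$$\dot r=\dot s=0,\quad\dot u=0,\quad\dot m=\min\{s,0\}+c\,s^+,\quad\dot y=c\,\Theta(r,s,u),\qquad 0\le c(t)\le1,\tag{4.3}$$
$$m(0)=0,\quad y(0)=0,\quad m(1)=r(1),\quad s(1)\le2r(1),\tag{4.4}$$
$$u(1)-y(1)\in\Sigma(r(1),u(1)).\tag{4.5}$$
The values of $F$ are segments, and $F(0)=\{0\}$. Let $z\equiv0$, and let $\phi$ be the selection given by $c=0$.

*The arc $z$ is a minimizer.* Suppose that an admissible arc has $r>0$, and put $\bar c=\int_0^1c\,dt$. The constraint $m(1)=r$ forces $s>0$ and $\bar c=r/s$. Since $s\le2r$,
$$y(1)=\bar c\,\Theta=r^2PX,\qquad\text{where }X=u/r^2.$$
Then (4.5) says that $X-PX\in r\Lambda(X)$, contradicting (4.1).

*The normal cone.* Let $S'$ be the convex polyhedron obtained by replacing (4.5) with $u(1)=y(1)$, and let $T$ be the cone $S'-\bar e$. On $S$ we have $|u(1)-y(1)|\le|r(1)|^3$, so the contingent cone to $S$ at $\bar e$ lies in $T$.

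Conversely, take $e_i\to\bar e$ in $S$, $\tau_i\downarrow0$ and $d\in T$. The point $e_i+\tau_id$ satisfies (4.4) and has the same value of $u(1)-y(1)$ as $e_i$. By (4.2), a change of size $o(\tau_i)$ in $y(1)$ restores (4.5). So $T$ lies in Clarke's tangent cone. Both tangent cones thus equal $T$, and
$$N_S(\bar e)=N_S^L(\bar e)=N_{S'}(\bar e).\tag{4.6}$$
Condition (1.1) therefore reads
$$p_r(0)=p_s(0)=0,\qquad p_u(0)=0,\qquad p_u(1)+p_y(1)=0,$$
$$p_s(1)\le0,\qquad p_r(1)+p_m(1)+2p_s(1)=\lambda .$$

*There is no common costate.* Suppose that a nonzero pair satisfies (1.1)–(1.3). By (1.3), all components of $p$ except $p_s$ are constant, and $-\dot p_s\in p_m[0,1]$. Hence
$$p_r=0,\qquad p_u=p_y=0,\qquad p_m=\lambda-2p_s(1)\ge0.\tag{4.7}$$
If $p_m=0$, then $p=0$ and $\lambda=0$. So $p_m>0$.

The Hamiltonian is
$$H(x,p')=p'_m\min\{s,0\}+\big(p'_ms^++\langle p'_y,\Theta\rangle\big)^+.$$
Near $(0,p(t))$ we have $|\Theta|\le s^+$ and $|p'_y|<p'_m$, so there
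$$H(x,p')=p'_ms+\langle p'_y,\Theta\rangle .$$
The last term is a product of Lipschitz functions that both vanish at $(0,p(t))$. It is therefore strictly differentiable at that point, with zero derivative. So (1.2) gives $-\dot p_s=p_m$, whence $p_s(1)=-p_m$. Now (4.7) yields $\lambda=-p_m<0$, a contradiction.

### *Part* (b)

Replace $S$ by $S'$. By (4.6) and the calculation above, $z$ has no multiplier set for the pair $\{\phi\}\subset F$.

We use the following standard result [17, Chap. 7]. For a fixed time problem without state constraints, under (H1), (H2) and (H4), a local minimizer has a nonzero pair $(\lambda,p)$, $\lambda\ge0$, that satisfies (1.1) and also (2.1), (2.2) for the multifunction defining the problem.

Let $G$ be any subinclusion. By part (a), $z$ is a minimizer for the dynamics $G$ and the *original* endpoint set $S$, so the result applies. By (4.6), the pair obtained also satisfies the transversality condition for $S'$. Conditions (2.3) and (2.4) hold with $h_0=h_1=0$, since $F(0)=\{0\}$. After normalization this is a multiplier set for $(\{G\},N_{S'}(\bar e))$.

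### *Part* (c)

For $r>0$ redefine
$$\Sigma(r,u)=\tfrac1{10}\,r\Lambda(u/r),\qquad\Theta(r,s,u)=\min\{s^+/r,2\}\;rP(u/r).$$
Then $\Theta$ is Lipschitz and $|\Theta|\le s^+$. The multifunction $\Sigma$ has rank at most $\frac5{10}$ in $u$ and $\frac6{10}$ in $r$, hence at most $\frac45$ jointly. Keep (4.3) and (4.4), drop (4.5), and minimize the terminal value of
$$-r+L\Delta,\qquad\Delta(r,u,y)=\operatorname{dist}(u-y,\Sigma(r,u)).$$

The function $X\mapsto\operatorname{dist}(X-PX,\frac1{10}\Lambda(X))$ is continuous and coercive, and it is positive by (4.1). Let $1/L$ be its minimum. An admissible arc with $r>0$ has $y(1)=rP(u/r)$, so its terminal state satisfies $L\Delta\ge r$. Thus $z\equiv0$ is a minimizer.

For any increment $(d_r,d_u)$ of $(r,u)$ there is an increment $d_u+d'$ of $y$, with $|d'|\le\frac45|(d_r,d_u)|$, under which $\Delta$ does not increase. Every Fréchet subgradient $\zeta$ of $\Delta$, and hence every limiting one, therefore satisfies
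$$|(\zeta_r,\zeta_u+\zeta_y)|\le\tfrac45|\zeta_y|.$$
In particular, $\zeta_u=0$ implies $\zeta=0$.

Suppose that a nonzero pair satisfies (1.1)–(1.3) with $\partial_Lg$, and let $\zeta\in\partial_L\Delta(0)$ be the subgradient that occurs. As before, $p_r\equiv0$ and $p_u\equiv0$. Since $p_u(1)=-\lambda L\zeta_u$, we get $\lambda\zeta=0$. The transversality condition then gives (4.7), and the contradiction in part (a) follows. ∎
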